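# ADMISSIBILITY OF THE USUAL ESTIMATOR OF A NORMAL MEAN VECTOR WHEN THE QUADRATIC LOSS DEPENDS ON THE UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

Suppose that $X\sim N_p(\theta,\Sigma)$, $p\ge3$, and that an independent Wishart $(\Sigma,n)$ matrix is observed, with $\Sigma$ completely unknown. The loss is quadratic, and its matrix $Q(\Sigma)$ is a known, scale invariant function of $\Sigma$. If $Q$ is real analytic up to and including the singular covariance matrices, the usual estimator $X$ is shown to be inadmissible for all large $n$. Analyticity cannot be weakened to infinite differentiability. For a generic smooth $Q$, in the sense of Baire category, $X$ is admissible for every $n$, however large $p$ is. Explicit examples are given, among them smooth losses arbitrarily close to squared error. In these examples, an estimator which is minimax over condition numbers up to $\kappa$ has a risk saving at $\Sigma=I$ which decays faster than every power of $\kappa$.

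*AMS subject classifications.* Primary 62C15; Secondary 62C20, 62H12.

*Key words and phrases.* Admissibility, minimax, normal mean, Stein effect, unknown covariance matrix, analytic continuation.

## 1. Introduction.

Let $X\sim N_p(\theta,\Sigma)$, $p\ge 3$, where $\Sigma$ is an unknown positive definite matrix. Let $W=YY'$, where the $n\ge1$ columns of $Y$ are independent $N_p(0,\Sigma)$ vectors, independent of $X$. An estimator $\delta(X,W)$ incurs the loss

$$L(\delta,\theta,\Sigma)=(\delta-\theta)'Q(\Sigma)(\delta-\theta)/\operatorname{tr}(Q(\Sigma)\Sigma).\tag{1.1}$$

Here $Q(\Sigma)$ is positive definite and $Q(s\Sigma)=Q(\Sigma)$ for $s>0$. Multiplying $Q$ by a positive scalar function does not change the loss.

The estimator $\delta^0=X$ has risk 1 and is minimax, since it is minimax for each fixed $\Sigma$. By strict convexity, it is admissible if and only if it is the only minimax estimator.

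For the invariant loss, $Q\propto\Sigma^{-1}$, improvements on $\delta^0$ are due to James and Stein (1961), Lin and Tsai (1973) and, for singular $W$, Chételat and Wells (2012). For constant $Q$, Berger, Bock, Brown, Casella and Gleser (1977) found improvements with shrinkage constants determined by simulation. Gleser (1979, 1986) and Berger and Haff (1983) enlarged their class and obtained explicit conditions for minimaxity. A related line of work, by Brown (1975), Shinozaki (1980) and Lin and Mousa (1982), concerns weights which are incompletely specified.

When $\Sigma$ is known, $\delta^0$ is inadmissible under every loss (1.1) (Berger (1976)). The results above suggest that this remains true for unknown $\Sigma$ once $n$ is large, at least if $Q$ is smooth and nearly constant. This paper shows that the suggestion is false for smooth $Q$ and true for analytic $Q$.

Let $\mathcal T$ be the compact set of nonnegative definite matrices of trace one. Call $Q$ *smooth*, or *analytic*, if it extends to a $C^\infty$, or real analytic, function on a neighborhood of $\mathcal T$. The obstruction to improvement is a local failure of analytic continuation.

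**Definition.** Let $\Sigma_0\in\mathcal T$ have rank two and range $V$. Say that $Q$ has a *break* at $\Sigma_0$ if, for positive definite $\Sigma$ near $\Sigma_0$, both $Q$ and $Q^{-1}$ are bounded and

$$Q(\Sigma)=\sum_{l=1}^m\,[q_l(\Sigma)+h_l(\Sigma)]\,u_lu_l'.\tag{1.2}$$

Here $q_l,h_l$ are real functions on a neighborhood of $\Sigma_0$ in the space of symmetric matrices, and the following hold.

(i) The vectors $u_l$ span $\mathbb R^p$, and none is orthogonal to $V$.

(ii) The $q_l$ are real analytic, and $q_m(\Sigma_0)\ne0$.

(iii) There are open cones $\mathcal K_0,\dots,\mathcal K_{m-1}$ of symmetric matrices, each containing a matrix with range in $V$. At the points $\Sigma_0+H$ with $H\in\mathcal K_j$ sufficiently small, all $h_l$ are $C^\infty$, $h_l=0$ for $l>j$, and $h_j\neq0$ if $j\ge1$.

Write $\kappa(\Sigma)=\operatorname{ch}_{\max}(\Sigma)/\operatorname{ch}_{\min}(\Sigma)$ for the ratio of the extreme characteristic roots.

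**Theorem 1.** *If $Q$ has a break, then $\delta^0$ is admissible for every $n$. More precisely, for every $n$ and $b>0$ there is a constant $C=C(Q,n,b)$ with the following property. If $\kappa\ge1$ and $\delta$ has risk at most 1 for all $\theta$ and all $\Sigma$ with $\kappa(\Sigma)\le\kappa$, then*

$$\sup_\theta E_{\theta,I}|\delta-X|^2\le C\kappa^{-b}.\tag{1.3}$$

By the Cauchy–Schwarz inequality, the risk saving at $\Sigma=I$ then also decays faster than every power of $\kappa$.

**Theorem 2.** *If $Q$ is analytic, then $\delta^0$ is inadmissible for all $n\ge n_0(Q)$. The extension of $Q$ may be singular on the boundary of $\mathcal T$.*

After removal of a scalar factor, Theorem 2 covers constant $Q$, every integer power of $\Sigma$, and the standardized loss $\sum(\delta_i-\theta_i)^2/\sigma_{ii}$. The two theorems have the following consequences. Put $s_i=\sigma_{ii}/\operatorname{tr}\Sigma$.

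**Corollary 1.** *Let $Q=\operatorname{diag}(w(s_1),\dots,w(s_p))$ with $w>0$, and let $0<\tau<1/p$. Suppose that $w=w_0$ on $[\tau,1)$, where $w_0$ is real analytic on a neighborhood of $[\tau,1)$. Suppose that on some interval $(\tau',\tau)$ the function $w$ is $C^\infty$, bounded away from $0$ and $\infty$, and nowhere equal to $w_0$. Then $Q$ has a break, so $\delta^0$ is admissible for every $n$.*

**Corollary 2.** *Let $w$ be positive, continuous and piecewise rational on $(0,\infty)$, with finitely many pieces. Let*

$$Q=\operatorname{diag}\big(w(\sigma_{11}/\sigma_{pp}),\dots,w(\sigma_{p-1,p-1}/\sigma_{pp}),1\big).$$

*Then $\delta^0$ is inadmissible for some $n$ if and only if $w$ is a single rational function.*

**Corollary 3.** *Let $\mathcal Q$ be the space of smooth $Q$ which are positive definite on all of $\mathcal T$, with the $C^\infty(\mathcal T)$ topology. The $Q$ for which $\delta^0$ is admissible for every $n$ form a dense $G_\delta$ subset of $\mathcal Q$.*

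TABLE 1. *Diagonal losses, for any $p\ge3$, $0<\tau<1/p$ and $\eta>0$*

| Weight of $(\delta_i-\theta_i)^2$ | Status of $\delta^0$ |
|---|---|
| $1$ | inadmissible for large $n$ (known) |
| $1+\eta e^{-1/(\tau-s_i)}$ if $s_i<\tau$, and $1$ otherwise | admissible for every $n$ |
| $1/s_i$ or $1/(s_i+\tau)$ | inadmissible for large $n$ |
| $1/\max(s_i,\tau)$ | admissible for every $n$ |

## 2. Admissibility of $\delta^0$.

When $\Sigma$ is nearly of rank two, the dominant part of the problem is two-dimensional and offers almost no gain. This is the recurrence phenomenon of Brown (1971). The corresponding terms of the risk must therefore nearly cancel. Apart from their weights these terms are analytic in $\Sigma$, and a break will force each of them to be small separately. The result is an inequality for the bias which can be iterated.

Rotate coordinates so that $\Sigma_0=\operatorname{diag}(\Lambda_0,0)$, with $\Lambda_0$ of order two. Write $\theta=(\mu,y)$ with $\mu\in\mathbb R^2$, and let $v_l\ne0$ consist of the first two coordinates of $u_l$. For $\zeta=(\Lambda,t)$, with $\Lambda$ symmetric $2\times2$ and $t$ of order $(p-2)\times2$, define

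$$\Psi(\zeta)=\begin{pmatrix}\Lambda&\Lambda t'\\ t\Lambda&t\Lambda t'+2I\end{pmatrix},\qquad J=\operatorname{diag}(1,1,\varepsilon,\dots,\varepsilon),\qquad S=J/\varepsilon .$$

The covariance matrices used will be $S\Psi S$ with $\varepsilon$ small. Note that $Q(S\Psi S)=Q(J\Psi J)$ and $J\Psi J=\operatorname{diag}(\Lambda,0)+O(\varepsilon)$.

Let $\mathcal D(r)\subset\mathbb C^{2p-1}$ be the open polydisc of radius $r$ about $\zeta_0=(\Lambda_0,0)$. Write $q_l(\Lambda)$ and $h_l(\Lambda)$ for the values at $\operatorname{diag}(\Lambda,0)$, and put $w_l=q_l+h_l$. Fix $r_0$ so small that, on the closure of $\mathcal D(r_0)$:

- real $\Lambda$ are positive definite, and $\operatorname{diag}(\Lambda,0)$ lies within the neighborhoods in the Definition;
- the $q_l$ are holomorphic and $q_m\neq0$;
- $2\operatorname{Re}\Psi(\zeta)^{-1}-\Psi(\zeta_0)^{-1}$ is positive definite.

By (iii) there are nondegenerate closed cubes $I_j\subset(-\frac14,\frac14)^3$ such that $\operatorname{diag}(H,0)\in\mathcal K_j$ for $H\in I_j$. For $r\le r_0$ put

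$$U_j=\Lambda_0+rI_j,\qquad Z=[-r/4,r/4]^{2(p-2)},$$

and let $B_j$ be the box concentric with $U_j\times Z$ and of half its size.

In this section, constants $C$ may depend on $Q,n,r$ and the integer $k$ below, but not on $\varepsilon$ or on the function being estimated. The letter $\omega$ denotes a positive exponent which may decrease from line to line. It depends only on $p$, $m$ and the $I_j$, and **not on $r$ or $k$**.

For a smooth $p$-vector function $\gamma(\theta,\zeta)$ define

$$f_l=u_l'\gamma,\qquad a_l(\zeta)=(\Lambda v_l,\,t\Lambda v_l),\qquad A_l=a_l\cdot\nabla_\theta f_l,$$

and, for real $\zeta$,

$$M=\Psi JQ(J\Psi J),\qquad D=\operatorname{div}_\theta(M\gamma).\tag{2.1}$$

On $U_j\times Z$ the matrix $M$ is $C^\infty$ in $(\varepsilon,\zeta)$ for small $\varepsilon$, including $\varepsilon=0$. Hence (1.2) gives

$$D=\sum_l w_l(\Lambda)A_l+\varepsilon\operatorname{div}_\theta(M_1\gamma),\qquad \zeta\in U_j\times Z,\tag{2.2}$$

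where $M_1(\varepsilon,\zeta)$ and its $\zeta$-derivatives are bounded uniformly in $\varepsilon$.

We use the following standard fact. If $F$ is holomorphic on $\mathcal D(r)$ and $|F|\le1$, then

$$\sup_{\mathcal D(3r/4)}|F|\le C\Big(\int_{B_j}|F|\Big)^{\omega}.\tag{2.3}$$

To see this, rescale to $r=1$. Cauchy's estimate makes $F$ Lipschitz on $B_j$, so $\sup_{B_j}|F|\le C(\int_{B_j}|F|)^{1/(2p)}$. The two-constants theorem (Ransford (1995), Section 4.3) says that a function holomorphic and bounded by 1 on a disc, and bounded by $\eta\le1$ on an interval, is bounded by $\eta$ raised to the harmonic measure of that interval. Apply it to each variable in turn.

**Lemma 1.** *Let $F_1,\dots,F_m$ be holomorphic and bounded by $C$ on $\mathcal D(r)$. Suppose that $0<\eta\le1$ and $\int_{B_j}|\sum_l w_lF_l|\le C\eta$ for $j=0,\dots,m-1$. Then $|F_l|\le C\eta^\omega$ on $\mathcal D(3r/4)$ for every $l$.*

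**Proof.** The holomorphic function $F_*=\sum q_lF_l$ equals $\sum w_lF_l$ on $B_0$. By (2.3) it is $O(\eta^\omega)$ on $\mathcal D(3r/4)$. On $B_j$, for $j\ge1$,

$$h_jF_j=\sum_l w_lF_l-F_*-\sum_{l<j}h_lF_l ,$$

and $h_j$ is bounded away from zero there. So (2.3) gives the assertion for $F_1,\dots,F_{m-1}$ in succession. Finally, $F_m=(F_*-\sum_{l<m}q_lF_l)/q_m$. ∎

Define

$$\|\gamma\|_{k,r}=\sup\ R^{1-p}\Big|\int\gamma(\theta,\zeta)\,\varphi\Big(\frac{\theta-\theta_0}R\Big)d\theta\Big|.$$

The supremum is over $\zeta\in\mathcal D(r)$, $\theta_0\in\mathbb R^p$, $R>0$, and smooth $\varphi$ supported in the unit ball with $\|\varphi\|_{C^k}\le1$.

**Lemma 2.** *Let $r\le r_0$ and $k\ge0$, and let $\varepsilon$ be sufficiently small, depending on $r$ and $k$. Let $\gamma$ be smooth on $\mathbb R^p\times\mathcal D(r)$ and holomorphic in $\zeta$, with $\|\gamma\|_{k,r}<\infty$. If $D\ge0$ for all $\theta$ and all real $\zeta\in\mathcal D(r)$, then*

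$$\|\gamma\|_{k+1,r/2}\le C\varepsilon^\omega\|\gamma\|_{k,r}.$$

**Proof.** We may assume $\|\gamma\|_{k,r}=1$. The hypotheses and both norms are unchanged by the substitution

$$\gamma(\theta,\zeta)\mapsto R\,\gamma(\theta_0+R\theta,\zeta).\tag{2.4}$$

*Step 1: averages over planes.* Choose a smooth $\rho(t)\ge0$ supported in $Z$ and equal to 1 on $\frac12Z$. Choose a smooth, compactly supported $\psi\geq 0$ on $\mathbb R^{p-2}$ with $\psi(y-t\mu)=1$ whenever $|\theta|\le1$ and $t\in Z$. For a function $f(\theta,\zeta)$ put

$$\bar f(\mu,\Lambda)=\iint f(\mu,\beta+t\mu;\Lambda,t)\,\psi(\beta)\rho(t)\,d\beta\,dt .$$

The chain rule gives

$$\bar A_l=\Lambda v_l\cdot\nabla_\mu\bar f_l.\tag{2.5}$$

Let $f$ be a component of $\gamma$, and let $\partial$ be a first derivative in $\theta$. Let $L\ge1$, and let $\varphi$ be smooth and supported in $\frac12\le|\mu|\le2$. We claim that, for all complex $\Lambda$ in the polydisc of radius $r$,

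$$\Big|\int\bar f\,\varphi(\mu/L)\,d\mu\Big|\le CL\|\varphi\|_{C^{k+1}},\qquad\Big|\int\overline{\partial f}\,\varphi(\mu/L)\,d\mu\Big|\le C\|\varphi\|_{C^{k+1}}.\tag{2.6}$$

For $t\in Z$, Cauchy's formula reads

$$f(\theta;\Lambda,t)=\int f(\theta;\Lambda,s)K(s,t)\,d\nu(s),\qquad K(s,t)=\prod_i \frac{s_i}{s_i-t_i},$$

where $\nu$ is the uniform distribution on the torus of radius $r/2$. The first integral in (2.6) is therefore the $\nu$-average of $\int f(\theta;\Lambda,s)\Phi_s(\theta)\,d\theta$, where

$$\Phi_s(\mu,y)=\varphi(\mu/L)\int\psi(y-t\mu)\rho(t)K(s,t)\,dt .$$

For $\mu\neq0$, the image of $\rho(t)K(s,t)\,dt$ under $t\mapsto t\mu$ has a density $H_s(\mu,y)$. This density is smooth in $(\mu,y)$, homogeneous of degree $2-p$, and zero for $|y|>C|\mu|$. Thus

$$\Phi_s(L\mu,Ly)=L^{2-p}\varphi(\mu)\int H_s(\mu,y-\beta/L)\psi(\beta)\,d\beta .$$

The right side is $L^{2-p}$ times a function with uniformly bounded support and with $C^{k+1}$ norm at most $C\|\varphi\|_{C^{k+1}}$. The definition of $\|\gamma\|_{k,r}$ gives the first bound in (2.6). One integration by parts gives the second.

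The argument applies to any smooth weight supported in $Z$ in place of $\rho$. Hence the second bound holds for $\bar A_l$, and for $\overline{\operatorname{div}(M_1\gamma)}$ when $\Lambda\in U_j$. For $L=1$ the bounds also hold for $\varphi$ supported in $|\mu|\le2$, directly from the definition of the norm.

*Step 2: estimates over many scales.* Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $\chi_i(\mu)=\chi(|\mu|/2^i)$ and $G_i(\Lambda)=\int\bar D\chi_i\,d\mu$. Splitting $\chi_i$ into dyadic pieces and using (2.2) and (2.6) gives

$$G_i=\sum_lw_l\int\bar A_l\chi_i\,d\mu+O(\varepsilon(1+i)),\qquad\Lambda\in U_j .\tag{2.7}$$

Each integral on the right is $O(1)$, by (2.5), integration by parts and (2.6). Since $D\ge0$,

$$0\le G_0\le G_i\le C(1+\varepsilon i),\qquad \Lambda\in U_j.\tag{2.8}$$

Call a smooth function $\pi$ on $\mathbb R^2$ a *tail function* if it vanishes for $|\mu|\le1$ and satisfies

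$$|\partial^\alpha\pi(\mu)|\le C|\mu|^{-1-|\alpha|},\qquad |\alpha|\le k+1.\tag{2.9}$$

Integrals against dilates of $\pi$ will mean limits with the cutoff $\chi_{i'}$, as $i'\to\infty$. By (2.6) the dyadic pieces of such an integral decrease geometrically. So the integrals of $\bar A_l$, and of $\overline{\operatorname{div}(M_1\gamma)}$ for $\Lambda\in U_j$, against $\pi(\mu/2^i)$ converge uniformly in $\Lambda$. They are $O(1)$ uniformly in $i\geq0$.

Let $N=\lceil\varepsilon^{-1/2}\rceil$ and $\pi^*(\mu)=N^{-1}\sum_{i=1}^N\pi(\mu/2^i)$. Then

$$|\pi^*|\le CN^{-1}\min(1,2^N/|\mu|)\le CN^{-1}\sum_{i\ge0}2^{-i}\chi_{N+i}.$$

By (2.8), $\int\bar D|\pi^*|\,d\mu\le C\varepsilon^{1/2}$ on every $U_j$. The functions $F_l(\Lambda)=\int\bar A_l\pi^*d\mu$ are holomorphic and bounded, and (2.2) shows that $\sum w_lF_l=O(\varepsilon^{1/2})$ on every $U_j$. Lemma 1 gives

$$\Big|\int\bar A_l(\mu,\Lambda)\,\pi^*(\mu)\,d\mu\Big|\le C\varepsilon^\omega\tag{2.10}$$

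for complex $\Lambda$ in the polydisc of radius $3r/4$.

*Step 3: $D$ is small on the unit ball.* The function $\chi_0$ is not a tail function, but it can be replaced by one. Fix $j$ and $l$. For $\Lambda\in U_j$ let $e$ be a unit vector orthogonal to $\Lambda v_l$, and put $\chi^\Lambda(\mu)=\chi(|e'\mu|)$.

If $\xi$ is smooth and supported in $U_j$, then $\int\xi(\Lambda)\chi^\Lambda(\mu)\,d\Lambda$ satisfies (2.9) for $|\mu|\ge1$. Indeed, the polar angle of $\Lambda v_l$ is a submersion in $\Lambda$, so it carries $\xi\,d\Lambda$ to a smooth density $\tilde\xi$ on the circle. If $\mu$ has polar coordinates $(R,\alpha)$, the integral equals

$$\int\chi(R|\sin x|)\,\tilde\xi(\alpha-x)\,dx .$$

After any number of applications of $\partial_\alpha$ and $R\partial_R$, the integrand is bounded and supported on a set of measure $O(1/R)$. This proves (2.9). It follows that $\int\xi(\Lambda)(\chi_0-\chi^\Lambda)\,d\Lambda$ is a tail function.

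Choose a smooth $\rho_j(\Lambda)\ge0$ supported in $U_j$ and equal to 1 on the concentric cube of half the size. Since $\chi^\Lambda$ is constant in the direction $\Lambda v_l$, (2.5) gives

$$\iint\rho_jw_l\,\bar A_l\,\chi^\Lambda(\mu/2^i)\,\chi_{i'}\,d\mu\,d\Lambda=-\iint\rho_jw_l\,\bar f_l\,\chi^\Lambda(\mu/2^i)\,(\Lambda v_l\cdot\nabla\chi_{i'})\,d\mu\,d\Lambda .\tag{2.11}$$

On the right, express $\bar f_l$ by Cauchy's formula in $\Lambda$, on the torus of radius $r/2$ about $\Lambda_0$. We again write $K$ and $\nu$ for the kernel and the measure. Integrate first over $\Lambda$. By the preceding paragraph, $\bar f_l(\mu,s)$ is then multiplied by $2^{i-2i'}\varphi_s(\mu/2^{i'})$, where $\varphi_s$ is supported in $1\le|\mu|\le2$ and is bounded in $C^{k+1}$. By (2.6), the expression (2.11) is $O(2^{i-i'})$, so it tends to zero as $i'\to\infty$.

We may therefore subtract $\chi^\Lambda(\mu/2^i)$ from $\chi_i$. Cauchy's formula for $\bar A_l$ then yields

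$$\iint\rho_jw_l\,\bar A_l\,\chi_i\,d\mu\,d\Lambda=\iint\bar A_l(\mu,s)\,\pi_s(\mu/2^i)\,d\mu\,d\nu(s),$$

where

$$\pi_s=\int\rho_j(\Lambda)w_l(\Lambda)K(s,\Lambda)(\chi_0-\chi^\Lambda)\,d\Lambda .$$

The $\pi_s$ are tail functions with bounds uniform in $s$. Average over $i=1,\dots,N$ and apply (2.10). Together with (2.7) and (2.8), this gives

$$\int\rho_jG_0\,d\Lambda\le N^{-1}\sum_{i=1}^N\int\rho_jG_i\,d\Lambda\le C\varepsilon^\omega+C\varepsilon N.$$

By the choice of $\psi$, $\rho$ and $\rho_j$,

$$\int_{B_j}\int_{|\theta|\le1}D\,d\theta\,d\zeta\le C\varepsilon^\omega,\qquad j=0,\dots,m-1.\tag{2.12}$$

*Step 4: recovery of $\gamma$.* Let $\varphi$ be smooth and supported in the unit ball of $\mathbb R^p$, with $\|\varphi\|_{C^{k+1}}\le1$. Put

$$z_l(\theta,\zeta)=\int f_l(\theta+x,\zeta)\varphi(x)\,dx .$$

The functions $\int A_l\varphi\,d\theta$ are bounded and holomorphic on $\mathcal D(r)$. By (2.2) and (2.12), Lemma 1 applies to them. Using the translations in (2.4) as well, we obtain

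$$|a_l(\zeta)\cdot\nabla_\theta z_l(\theta,\zeta)|\le C\eta\qquad(\theta\in\mathbb R^p,\ \zeta\in\mathcal D(3r/4)),\tag{2.13}$$

where $\eta=\varepsilon^\omega$.

The function $z_l$ is bounded on $\mathbb R^p\times\mathcal D(r)$. It is therefore Lipschitz in $\zeta\in\mathcal D(3r/4)$, uniformly in $\theta$. Let $\zeta_1\in B_0$, let $\zeta$ be real with $|\zeta-\zeta_1|\le\eta^{1/3}$, and put $L=\eta^{-2/3}$. Move from $\zeta_1$ to $\zeta$, integrate (2.13) along the segment from $0$ to $La_l(\zeta)$, and move back to $\zeta_1$. This gives

$$z_l(0,\zeta_1)=z_l(La_l(\zeta),\zeta_1)+O(\eta^{1/3}).\tag{2.14}$$

Since $v_l\ne0$ and $\Lambda$ is positive definite, $\zeta\mapsto a_l(\zeta)$ is a submersion into $\mathbb R^p$. The points $La_l(\zeta)$ therefore cover a ball of radius $R\ge\eta^{-1/3}/C$. Average (2.14) over this ball, using a dilate of a fixed smooth probability density. By the definition of $\|\gamma\|_{k,r}$, the average of $z_l(\cdot,\zeta_1)$ is $O(1/R)$. Hence $|z_l(0,\zeta_1)|\le C\eta^{1/3}$ on $B_0$.

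By (2.3), $|z_l(0,\zeta)|\le C\varepsilon^\omega$ on $\mathcal D(r/2)$. The $u_l$ span $\mathbb R^p$, so the same bound holds for $\int\gamma\varphi\,d\theta$. Applying it to all the functions (2.4) proves the lemma. ∎

**Proof of Theorem 1.** The left side of (1.3) is bounded by a constant, because $\delta$ and $X$ both have risk at most 1 at $\Sigma=I$. So only large $\kappa$ need be considered. Choose $\varepsilon=C_0\kappa^{-1/2}$, with $C_0$ so large that $\kappa(S\Psi S)\le\kappa$ for real $\zeta\in\mathcal D(r_0)$.

Write $\delta=X-g$. Let $\gamma(\theta,\zeta)$ be the expectation of $g$ when the mean is $S\theta$ and the covariance matrix is $S\Psi(\zeta)S$. Let $e(\theta)$ be the expectation of $|g|^2$ at $(\theta,\zeta_0)$. The risk bound implies $e\le C\varepsilon^{-2}$.

Express $\gamma$ as an integral against the normal density of $(S^{-1}X,S^{-1}Y)$. This density extends holomorphically in $\zeta$. By the choice of $r_0$, its ratio to the density at $(\theta,\zeta_0)$ has bounded second absolute moment. Thus $\gamma$ is smooth, is holomorphic in $\zeta\in\mathcal D(r_0)$, and satisfies

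$$|\gamma(\theta,\zeta)|\le Ce(\theta)^{1/2}.\tag{2.15}$$

For real $\zeta$, the risk bound and Stein's (1981) identity give

$$E(g'Qg)\le2E[(X-S\theta)'Qg]=2D/\varepsilon ,$$

with $D$ as in (2.1). Hence $D\ge0$, and

$$\varepsilon\, e(\theta)\le CD(\theta,\zeta_0).\tag{2.16}$$

Multiply (2.16) by $\vartheta^2$, where $\vartheta=\chi(|\theta-\theta_0|/R)$, and integrate by parts. By (2.15),

$$\varepsilon\int\vartheta^2e\le C\int\vartheta|\nabla\vartheta|e^{1/2},\qquad\text{so}\qquad\int\vartheta^2e\le C\varepsilon^{-2}R^{p-2}.$$

Another use of (2.15) and the Cauchy–Schwarz inequality shows that $\|\gamma\|_{0,r_0}\le C/\varepsilon$. Now fix an integer $i$ and apply Lemma 2 $i$ times. Since $\omega$ does not depend on $r$ or $k$,

$$\|\gamma\|_{i,\,2^{-i}r_0}\le C_i\,\varepsilon^{i\omega-1}$$

for all small $\varepsilon$. Integrating (2.16) against a fixed smooth probability density $\varphi$ supported in the unit ball gives

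$$\int e(\theta)\varphi(\theta-\theta_0)\,d\theta\le C_i\,\varepsilon^{i\omega-2}.$$

For small $\varepsilon$ we have $S\Psi(\zeta_0)S\ge2I$, and the determinant of this matrix is a constant times $\varepsilon^{-4}$. Consequently, for $|\theta-\theta_0|\le1$, the density of $(X,Y)$ with mean $S\theta_0$ and covariance matrix $I$ is at most $C\varepsilon^{-2(n+1)}$ times its density at $(\theta,\zeta_0)$. It follows that

$$E_{S\theta_0,I}|g|^2\le C_i\,\varepsilon^{i\omega-2n-4}.$$

As $\theta_0$ and $i$ are arbitrary, this proves (1.3). If $\delta$ is minimax, letting $\kappa\to\infty$ gives $\delta=X$ for Lebesgue almost every $(X,Y)$. ∎

## 3. Minimaxity of an estimator for analytic $Q$.

For known $\Sigma$, Berger (1976) shrinks along $Q^{-1}\Sigma^{-1}X/(X'\Sigma^{-1}X)$. Berger, Bock, Brown, Casella and Gleser (1977) estimate this direction and scale it by a smallest sample root. We follow the same plan, but must also estimate $Q^{-1}$ with very small bias. The next lemma does this with a deconvolution kernel, as in Stefanski and Carroll (1990). Put $d=p(p+1)/2$. Positive constants $c,C$ in this section do not depend on $(\theta,\Sigma)$.

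**Lemma 3.** *Let $F$ be a scale invariant matrix function, real analytic near $\mathcal T$. There are constants $B,C$ such that, for each $0<\eta\le1$, some statistic $U_\eta$ based on $d$ columns of $Y$ satisfies*

$$\|U_\eta\|\le C\eta^{-B},\qquad\|E_\Sigma U_\eta-F(\Sigma)\|\le\eta\quad\text{for all }\Sigma.$$

**Proof.** Choose vectors $b_1,\dots,b_d$ such that the $b_lb_l'$ form a basis of the symmetric matrices. For $y\in\mathbb C^d$ define $\Sigma(y)$ by $b_l'\Sigma(y)b_l=e^{y_l}$. Let $\mathcal Y$ be the set of real $y$ for which $\Sigma(y)$ is positive definite. For $y\in\mathcal Y$ and small complex $z$,

$$\|\Sigma(y+z)-\Sigma(y)\|\le C|z|\operatorname{tr}\Sigma(y).$$

Hence, for some $0<r\le1$, the function $f(y)=F(\Sigma(y))$ is holomorphic and bounded within sup-distance $2r$ of $\mathcal Y$. Let $f_0$ equal $f$ at the real points of this set, and zero elsewhere on $\mathbb R^d$.

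For $\lambda\ge1$ put $k(x)=e^{-\lambda x^2}\sin(\lambda x)/(\pi x)$. If $h$ is holomorphic and bounded by 1 on $|z|<2r$, then

$$\Big|\int_{-r}^rh(x)k(x)\,dx-h(0)\Big|\le Ce^{-c\lambda}.$$

To verify this, split the sine into two exponentials and move the two paths, with endpoints fixed, to rectangles of heights $\pm r/2$. The pole contributes $h(0)$. On the upper path,

$$|e^{i\lambda z-\lambda z^2}|=e^{-\lambda(s-s^2+x^2)}\le e^{-c\lambda},\qquad z=x+is,$$

and the lower path is symmetric.

Also $\int|k|\le C\lambda^{1/2}$ and $\int_{|x|>r}|k|\le Ce^{-c\lambda}$. Treating one coordinate at a time gives

$$\|f_0*k^{\otimes d}(y)-f(y)\|\le Ce^{-c\lambda},\qquad y\in\mathcal Y.\tag{3.1}$$

When $\Sigma=\Sigma(y)$, the variables $Z_l=\log(b_l'Y_l)^2$ equal $y_l+\xi_l$, with independent $\log\chi_1^2$ errors $\xi_l$. The errors have characteristic function $\psi(s)=2^{is}\Gamma(\frac12+is)/\sqrt\pi$. Both $1/\psi$ and its derivative are $O(e^{2|s|})$. The Fourier transform $\hat k$ is the convolution of the indicator of $[-\lambda,\lambda]$ with the $N(0,2\lambda)$ density.

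Let $k^*$ be the real function with Fourier transform $\hat k/\psi$. Then $Ek^*(x+\xi_l)=k(x)$, and

$$\int|k^*|\le C\big(\|\hat k/\psi\|_2+\|(\hat k/\psi)'\|_2\big)\le e^{C\lambda}.$$

Take $U_\eta=f_0*(k^*)^{\otimes d}(Z_1,\dots,Z_d)$, with $\lambda$ a sufficiently large multiple of $\log(2/\eta)$. The last bound and (3.1) give the assertions. ∎

**Proof of Theorem 2.** Apply Lemma 3 to the adjugate $F$ of $Q$, so that $QF=(\det Q)I$.

We need Łojasiewicz's inequality (see Bierstone and Milman (1988), Section 6). It states that if $f_1,f_2$ are real analytic near a compact semialgebraic set, and every zero of $f_1$ in the set is a zero of $f_2$, then $|f_1|\ge c|f_2|^N$ there for some $c,N>0$. Apply this on $\mathcal T$ to $\det Q$ and $\det\Sigma$. Writing $\kappa=\kappa(\Sigma)$, we obtain

$$\det Q\ge c\,\kappa^{-a}\tag{3.2}$$

for some $a>0$. Put $b=a+\frac12$ and $A=a+1+2bB$.

Divide the columns of $Y$ into four groups. Use $d$ columns for $U_\eta$, and $p+4$ columns each for two Wishart matrices $W_1$ and $W_2$. The remaining columns give a Wishart matrix $W_0$. Put $\ell_0=\operatorname{ch}_{\min}(W_0)$ and $\kappa_0=\kappa(W_0)$. For small positive constants $c_0$ and $\eta_0$ define

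$$\eta=\eta_0\kappa_0^{-b},\qquad g=c_0\,\ell_0\,\kappa_0^{-A}\,\frac{U_\eta W_1^{-1}X}{X'W_2^{-1}X}.\tag{3.3}$$

Let $T=X'\Sigma^{-1}X$ and $\ell=\operatorname{ch}_{\min}(\Sigma)$. The standard Wishart formulas give $EW_1^{-1}=\Sigma^{-1}/3$ and $E\|W_1^{-1}\|^2\le C\ell^{-2}$. Given $X$, the ratio $T/(X'W_2^{-1}X)$ is $\chi^2_5$. Therefore

$$E(g\mid X,W_0)=\tfrac53\,c_0\ell_0\kappa_0^{-A}(F+H)\Sigma^{-1}X/T,$$

where $H$ does not depend on $X$ and $\|H\|\le\eta$.

The matrix $\Sigma^{1/2}Q(F+H)\Sigma^{-1/2}$ differs from $(\det Q)I$ by at most $C\kappa^{1/2}\eta$ in norm. Stein's identity thus gives

$$E[(X-\theta)'Qg\mid W_0]\ge\tfrac53\,c_0\ell_0\kappa_0^{-A}\big[(p-2)\det Q-C\kappa^{1/2}\eta\big]E(1/T),\tag{3.4}$$

where $E(1/T)<\infty$ because $p\geq3$. Since $|X|^2\le\kappa\ell T$, we also have

$$E[g'Qg\mid W_0]\le Cc_0^2\,\ell_0^2\,\kappa_0^{-2A}\eta^{-2B}\,\kappa\,\ell^{-1}E(1/T).\tag{3.5}$$

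The law of $V_0=\Sigma^{-1/2}W_0\Sigma^{-1/2}$ is free of $\Sigma$, and

$$\operatorname{ch}_{\min}(V_0)\le\ell_0/\ell\le\operatorname{ch}_{\max}(V_0),\qquad\kappa(V_0)^{-1}\le\kappa_0/\kappa\le\kappa(V_0).$$

Any fixed moment of $\|V_0\|$ or $\|V_0^{-1}\|$ is finite once $n$ is large. So, for $n\ge n_0(Q)$, each of the three expectations of the form $E(\ell_0^i\kappa_0^{-s})$ arising from (3.4) and (3.5) lies between two positive multiples of $\ell^i\kappa^{-s}$.

By (3.2) and the choice of $b$ and $A$, the risk $R$ of $X-g$ satisfies

$$\operatorname{tr}(Q\Sigma)\,(R-1)\le-c_0\,\ell\,\kappa^{-A-a}\big[c-C\eta_0-Cc_0\eta_0^{-2B}\big]E(1/T).$$

Choose first $\eta_0$ and then $c_0$ so that the bracket is positive. Then $R<1$ everywhere. By sufficiency and Jensen's inequality, $X-E(g\mid X,W)$ is an estimator based on $(X,W)$ with risk everywhere less than 1. ∎

## 4. Losses with a break.

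**Proof of Corollary 1.** Take $m=p$, let $u_l$ be the coordinate vectors, and put $q_l=w_0(s_l)$ and $h_l=(w-w_0)(s_l)$. Let $\tau_l=\tau$ for $l<p$, and $\tau_p=1-(p-1)\tau>\tau$. Let $P$ be the $p\times2$ matrix with rows $\tau_l^{1/2}(\cos\alpha_l,\sin\alpha_l)$, and put

$$\Sigma_0=PP',\qquad z_l=(\cos2\alpha_l,\sin2\alpha_l)',\qquad\bar z=\sum_l\tau_lz_l .$$

Choose $z_p=(-1,0)'$, and let $z_1,\dots,z_{p-1}$ be distinct and close to $(1,0)'$. Then $\Sigma_0\in\mathcal T$ has rank two, and (i) and (ii) hold. Near $\Sigma_0$ we have $h_p=0$.

For $l<p$, the sign of $s_l-\tau$ at $\Sigma_0+H$ is the sign of $H_{ll}-\tau\operatorname{tr}H$. Define $\mathcal K_j$ by requiring these linear forms to be negative for $l\le j$ and positive for $j<l<p$. It remains to find in each cone a matrix with range in $V$.

Every affine function of $(\cos2\alpha,\sin2\alpha)$ is a quadratic form in $(\cos\alpha,\sin\alpha)$. So for each $e\in\mathbb R^2$ there is a symmetric matrix $H=PH_1P'$ with

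$$H_{ll}=\tau_l\,e'(z_l-\bar z),\qquad \operatorname{tr}H=0.$$

The vectors $z_l-\bar z$, $l<p$, have positive first coordinates. They have distinct directions, because $\bar z$ is inside the unit circle. As $e$ turns from $(1,0)'$ to $(-1,0)'$, the entries $H_{ll}$, $l<p$, therefore become negative one at a time. Numbering the $z_l$ in that order establishes (iii). ∎

**Proof of Corollary 2.** If $w$ is rational, clearing positive denominators makes $Q$ a polynomial in $\Sigma/\operatorname{tr}\Sigma$, and Theorem 2 applies.

Otherwise two different rational pieces meet at some $\tau>0$. Let $w_0$ be the piece on the right. It is analytic at $\tau$, and it differs from $w$ throughout some interval $(\tau',\tau)$. Repeat the preceding construction with $\sigma_{ll}/\sigma_{pp}$ in place of $s_l$, with $q_p=1$ and $h_p=0$, and with $\tau_l=\tau\tau_p$ for $l<p$ and $\sum\tau_l=1$. The relevant linear forms are now

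$$H_{ll}-\tau H_{pp}=\tau_l\,e'(z_l-z_p).$$

These again change sign one at a time, so $Q$ has a break. ∎

**Proof of Corollary 3.** We first prove density. Polynomials in $\Sigma/\operatorname{tr}\Sigma$ are dense in $\mathcal Q$. Let $Q$ be one of them, and fix any $\Sigma_0\in\mathcal T$ of rank two. Choose a basis $u_1u_1',\dots,u_mu_m'$ of the symmetric matrices with no $u_l$ orthogonal to $V$. Write $Q=\sum q_lu_lu_l'$, numbered so that $q_m(\Sigma_0)\ne0$.

The matrices of trace zero with range in $V$ form a plane. Choose distinct points $H_0,\dots,H_{m-1}$ of unit Euclidean norm in this plane. For $1\le j<m$, let $b_j$ be a smooth function on the unit sphere of symmetric matrices, equal to 1 near $H_j$ and to 0 near the other chosen points. Put $h_m=0$ and

$$h_j(\Sigma)=\eta\,e^{-1/\|H\|}\,b_j(H/\|H\|),\qquad H=\Sigma/\operatorname{tr}\Sigma-\Sigma_0 ,$$

with $h_j=0$ when $H=0$. For small $\eta>0$, the function $Q+\sum h_ju_ju_j'$ belongs to $\mathcal Q$. It has a break, with $\mathcal K_j$ a narrow cone about $H_j$, and it tends to $Q$ as $\eta\to0$. Theorem 1 now gives density.

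Next, let $\mathcal Q_{n,i}$ be the set of $Q\in\mathcal Q$ for which, with $n$ degrees of freedom, some minimax estimator has risk at most $1-1/i$ at $(0,I)$. If $\delta$ dominates $\delta^0$, then $(\delta+\delta^0)/2$ has risk less than 1 everywhere. So the set in the corollary is the complement of $\bigcup_{n,i}\mathcal Q_{n,i}$. It suffices to show that each $\mathcal Q_{n,i}$ is closed.

Let $Q_\nu\in\mathcal Q_{n,i}$ converge to $Q$, with corresponding estimators $\delta_\nu$. These are bounded in $L^2(P_{0,I})$. By weak compactness and Mazur's lemma, suitable convex combinations of their tails converge almost everywhere to an estimator $\delta$. At each $(\theta,\Sigma)$, the $Q$-risk of $\delta_\nu$ is at most $1+o(1)$ times its $Q_\nu$-risk. All the laws of $(X,W)$ are mutually absolutely continuous, so convexity and Fatou's lemma give the required risk bounds for $\delta$. Hence $Q\in\mathcal Q_{n,i}$. ∎

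## 5. Comments.

1. The number $n_0$ in Theorem 2 must depend on $Q$, even for polynomial $Q$. If $Q\propto\Sigma^a$ and $a>n+2$, then $\delta^0$ is admissible.

   To see this, take $\Sigma=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda>1$. Use the prior $\theta_1\sim N(0,\lambda^{a+2}-\lambda)$, $\theta_2=\dots=\theta_p=0$. In the norm defined by $\Sigma^a$, the expected squared distance of $X$ from the Bayes rule is $p$. A minimax $\delta$ has no larger Bayes risk, so it is no farther from the Bayes rule. Thus $\lambda^aE(\delta_1-X_1)^2\le4p$ under the marginal law. The marginal density of $(X,Y)$ is at least $\lambda^{-(a+n+2)/2}$ times the standard normal density. Hence

   $$E_{0,I}(\delta_1-X_1)^2\le4p\,\lambda^{(n+2-a)/2},$$

   which tends to zero as $\lambda\to\infty$. The other coordinates are treated in the same way.

2. Berger, Bock, Brown, Casella and Gleser (1977, Comment 4) observe that their estimator gains little when a characteristic root is very small. Under a loss with a break, the mere possibility of such roots removes the gain of every minimax estimator at every parameter point.

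   Unbounded condition numbers are essential for this. If $Q$ is continuous and $\kappa(\Sigma)$ has a known upper bound, then $\delta^0$ is inadmissible for $n\ge d+3p+8$. In (3.3), take for $F$ a polynomial in $\Sigma/\operatorname{tr}\Sigma$ uniformly close to $Q^{-1}$ on the restricted set, let $\eta$ be a small constant, and put $A=0$. The bounds (3.4) and (3.5) then apply, with $\det Q$ replaced by 1 and the approximation error added to the bias. Inequality (1.3) limits the size of any such improvement as the bound on $\kappa(\Sigma)$ grows.

3. Theorem 1 concerns exact domination. For the second loss in Table 1, every estimator which is minimax under squared error has risk at most $1+\eta$. The theorem says that, unless the estimator is $\delta^0$, its risk exceeds 1 somewhere.

4. The two theorems do not classify all losses, since a smooth $Q$ can fail to be analytic without having a break. The estimator (3.3) is designed to prove existence, and neither its constants nor $n_0(Q)$ have been optimized.
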